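# QAOA on the Ring with Arbitrary Depth: Gradient Descent Finds a Global Minimum

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the loss surface of the quantum approximate optimization algorithm on the ring of disagrees, a standard model problem for training quantum neural networks. For every ring size and every depth, we prove that each critical point is a global minimum or has a direction of negative curvature. Gradient descent therefore reaches a global minimum from almost every initialization, which confirms a numerical finding of Wang, Hadfield, Jiang and Rieffel (2018). The proof extends to least-squares regression with a single-qubit data re-uploading network, where the same conclusions hold for almost all labels but can fail for exceptional ones.

## 1. Introduction

The quantum approximate optimization algorithm (QAOA) of Farhi et al. (2014) is a quantum neural network whose layers alternate between two fixed Hamiltonians. For MaxCut on a cycle with $n$ vertices, known as the *ring of disagrees*, these are $H_C=\sum_{j=1}^n Z_jZ_{j+1}$ and $H_B=\sum_{j=1}^n X_j$. Here $X_j,Y_j,Z_j$ are the Pauli matrices on qubit $j$, and $Z_{n+1}=Z_1$. A network of depth $p$ prepares the state
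$$
|\psi\rangle=e^{-i\beta_pH_B}e^{-i\gamma_pH_C}\cdots e^{-i\beta_1H_B}e^{-i\gamma_1H_C}|+\rangle^{\otimes n},
$$
and its $2p$ angles are trained to minimize the loss
$$
\mathcal L(\gamma,\beta)=\langle\psi|H_C|\psi\rangle. \tag{1}
$$
The expected number of cut edges is $(n-\mathcal L)/2$.

Cutting a cycle is easy, and the interest of the model lies in its training. Quantum neural networks can have many poor local minima (You & Wu, 2021; Anschuetz & Kiani, 2022), yet the ring appears to have none. Wang et al. (2018) ran gradient descent at depths up to ten within the symmetric subspace
$$
\Sigma=\{(\gamma,\beta):\ \gamma_l+\beta_{p+1-l}=0\ \text{ for all } l\},
$$
and found that random initializations always led to a global minimum. On this evidence they described the landscape as free of local optima. They also pointed out that the theory of quantum control landscapes does not explain the observation, because that theory assumes controllability.

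We prove that the observation is correct, both within $\Sigma$ and in the whole parameter space. Call a point *second-order critical* if the gradient vanishes there and the Hessian is positive semidefinite. Every local minimizer has this property.

**Theorem 1.** *Let $n\ge3$ and $p\ge1$.*

1. *Every second-order critical point of $\mathcal L$, or of its restriction to $\Sigma$, minimizes $\mathcal L$ over $\mathbb R^{2p}$.*
2. *Gradient descent with a fixed step size $0<\eta<1/(32np)$ converges to a global minimizer from almost every point of $\mathbb R^{2p}$, and from almost every point of $\Sigma$.*

No relation between depth and size is required, so the theorem covers shallow and overparameterized circuits alike.

The argument also applies to supervised learning. For an input $x\in[0,1]$ and angles $\theta\in\mathbb R^{2p}$, set
$$
R=\begin{pmatrix}\sqrt x&\sqrt{1-x}\\ \sqrt{1-x}&-\sqrt x\end{pmatrix},\qquad \Phi(t)=\begin{pmatrix}e^{it}&0\\0&1\end{pmatrix},
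$$
$$
M_\theta(x)=R\,\Phi(\theta_{2p})\,R\cdots R\,\Phi(\theta_1)\,R,\qquad F_\theta(x)=|\langle0|M_\theta(x)|0\rangle|^2. \tag{2}
$$
This is a single-qubit data re-uploading network (Pérez-Salinas et al., 2020) of the form used in quantum signal processing. Its output is a measurement probability.

**Theorem 2.** *Fix distinct inputs $x_1,\dots,x_N\in(0,1)$. For almost all labels $y\in\mathbb R^N$ and every depth $p$, each second-order critical point of $\sum_j(F_\theta(x_j)-y_j)^2$ is a global minimizer. For such labels, gradient descent with a sufficiently small fixed step converges to a global minimizer from almost every initialization. For $N=6$ and $p=2$, there are labels that produce a sub-optimal local minimizer.*

The closest earlier results concern the value of the global minimum of (1). Farhi et al. (2014) conjectured that the best expected cut is $n(2p+1)/(2p+2)$ when $n\ge 2p+2$. Marwaha (2026) proved this, as did Kol et al. (2026) for even cycles, by recasting the circuit as quantum signal processing. We use the same representation to study all critical points. Together with their result, Theorem 1 shows that plain gradient descent attains this value.

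Existing general theories of training need hypotheses that fail here. Larocca et al. (2023) connect overparameterization with the disappearance of local minima, and You et al. (2022) prove convergence for sufficiently overparameterized randomized circuits. Neither addresses depths far below the size of the ring. Wiedmann et al. (2025) obtain almost-sure guarantees when the derivative of the parameterization is surjective everywhere, and they note that QAOA usually violates this condition. For quantum signal processing, Wang et al. (2022) fit the real part of the amplitude using symmetric angles. They prove convergence from a particular initialization for small targets, and they observe many local minima elsewhere. Theorem 2 concerns the probability output with unconstrained angles, and it allows labels of any size.

## 2. Proof of Theorems 1 and 2

Both theorems rest on one statement about the network (2) with a general loss. Fix inputs $x_1,\dots,x_N\in[0,1]$ and a $C^2$ function $f:\mathbb R^N\to\mathbb R$. Put
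$$
\mathbf F_\theta=(F_\theta(x_1),\dots,F_\theta(x_N)),\qquad E(\theta)=f(\mathbf F_\theta).
$$

**Theorem 3.** *The optimality condition*
$$
\langle\nabla f(\mathbf F_{\hat\theta}),\ \mathbf F_\theta-\mathbf F_{\hat\theta}\rangle\ge0\qquad\text{for all }\theta\in\mathbb R^{2p} \tag{3}
$$
*holds at every depth $p$ and every second-order critical point $\hat\theta$ of $E$ in each of the following cases.*

*(i) The function $f$ is nondecreasing in each argument.*

*(ii) The inputs are distinct points of $(0,1)$ and $f=f_0+\langle v,\cdot\rangle$, where $f_0$ is any $C^2$ function and $v$ avoids a set of measure zero determined by $f_0$ and the inputs.*

For convex $f$, condition (3) implies that $\hat\theta$ is a global minimizer. Case (ii) with $f_0=\|\cdot\|^2$ and $v=-2y$ thus gives the first assertion of Theorem 2. Its last assertion is proved in Section 3. Case (i) gives part 1 of Theorem 1 in the full space, by the following form of the reduction of Wang et al. (2018). We treat $\Sigma$ at the end of this section.

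**Lemma 1.** *With $\theta=-4(\gamma_1,\beta_1,\dots,\gamma_p,\beta_p)$ and $x_j=\sin^2\frac{(2j-1)\pi}{2n}$,*
$$
\mathcal L(\gamma,\beta)=-n+2\sum_{j=1}^nF_\theta(x_j).
$$

*Proof.* Define the Majorana operators $\chi_{2j-1}=X_1\cdots X_{j-1}Z_j$ and $\chi_{2j}=X_1\cdots X_{j-1}Y_j$, and put $\chi_{2n+1}=-\chi_1$. The state remains in the subspace $X_1\cdots X_n=1$. There $H_B$ and $H_C$ are the sums of $i\chi_a\chi_{a+1}$ over odd and even $a\le 2n$, respectively.

Write these sums as $\frac12\chi^TJ_B\chi$ and $\frac12\chi^TJ_C\chi$, where $J_B,J_C$ are imaginary Hermitian involutions of $\mathbb C^{2n}$. The initial state has $\langle\chi\chi^T\rangle=I-J_B$. The circuit sends $\chi$ to $O\chi$, where
$$
O=e^{-2i\beta_pJ_B}e^{-2i\gamma_pJ_C}\cdots e^{-2i\beta_1J_B}e^{-2i\gamma_1J_C}
$$
is real orthogonal. Hence $\mathcal L=\frac12\operatorname{Tr}(J_COJ_BO^{-1})$.

On the odd coordinates, $-J_CJ_B$ is the shift $e_a\mapsto e_{a+2}$ with $e_{2n+1}=-e_1$. Its eigenvalues are $e^{i\omega_j}$ with $\omega_j=(2j-1)\pi/n$. If $\xi_j$ are the eigenvectors, the planes $\operatorname{span}\{\xi_j,J_B\xi_j\}$ are mutually orthogonal and invariant under both involutions.

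On the $j$th plane both involutions are traceless, and $\operatorname{Tr}(J_CJ_B)=-2\cos\omega_j=4x_j-2$. In a suitable orthonormal basis we therefore have $J_C=2|0\rangle\langle0|-I$ and $J_B=RJ_CR$, with $R$ evaluated at $x_j$. Up to scalar phases, the factors of $O$ become $\Phi(-4\gamma_l)$ and $R\Phi(-4\beta_l)R$. This plane thus contributes $2F_\theta(x_j)-1$ to $\mathcal L$. ∎

The assertions about gradient descent follow from those about critical points by a standard argument (Absil et al., 2005). Each objective $E$ in Theorems 1 and 2 is analytic and periodic. If $\eta\sup\|\nabla^2E\|<1$, the iterates $\theta^t$ satisfy
$$
E(\theta^t)-E(\theta^{t+1})\ge\tfrac12\|\nabla E(\theta^t)\|\,\|\theta^{t+1}-\theta^t\|.
$$
Let $\varepsilon_t=E(\theta^t)-\lim_sE(\theta^s)$. If some $\varepsilon_t$ vanishes, the iteration has stopped. Otherwise the Łojasiewicz inequality on the compact torus gives $\|\nabla E(\theta^t)\|\ge C\varepsilon_t^{\alpha}$ for large $t$, with $C>0$ and $0<\alpha<1$. By concavity,
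$$
\varepsilon_t^{1-\alpha}-\varepsilon_{t+1}^{1-\alpha}\ge\tfrac12C(1-\alpha)\|\theta^{t+1}-\theta^t\|.
$$
The path has finite length, so it converges to a critical point.

Under the same step-size condition, the initial points that converge to a critical point with a negative Hessian eigenvalue form a set of measure zero (Lee et al., 2019). Almost every limit is therefore second-order critical. By Lemma 1, $\mathcal L$ has frequency at most $4$ in each angle. As $|\mathcal L|\le n$, Bernstein's inequality bounds each second partial derivative by $16n$, so $\|\nabla^2\mathcal L\|\le32np$. The argument also applies within $\Sigma$, since we show below that the gradient at a point of $\Sigma$ is tangent to $\Sigma$.

To prove Theorem 3 we describe the network by polynomials. Let $\mathcal P_k$ denote the real polynomials of degree at most $k$, with $\mathcal P_{-1}=\{0\}$. For a complex polynomial $P$, let $\bar P$ have the conjugate coefficients. We regard $|P|^2=P\bar P$ and $\operatorname{Re}P=(P+\bar P)/2$ as polynomials. Call an angle *null* if it lies in $2\pi\mathbb Z$. The next lemma is the basic result of quantum signal processing (Low et al., 2016; Gilyén et al., 2019). We include a proof because we need smoothness of the inverse.

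**Lemma 2.** *For $\theta\in\mathbb R^{2p}$ we have $M_\theta(x)|0\rangle=(\sqrt x\,P(x),\sqrt{1-x}\,Q(x))^T$, where $P,Q$ have degree at most $p$ and*
$$
x|P|^2+(1-x)|Q|^2=1. \tag{4}
$$
*In both polynomials the coefficient of $x^p$ is $c(\theta)=\prod_k(e^{i\theta_k}-1)$. Conversely, every pair of degree exactly $p$ satisfying (4) arises in this way, after multiplying $P$ and $Q$ by suitable unimodular constants. The angles are unique modulo $2\pi$ and depend smoothly on the pair.*

*Proof.* At depth zero, $P=Q=1$. Put $z=e^{i\theta_{2p-1}}$ and $z'=e^{i\theta_{2p}}$. The last two gates turn the preceding pair $(P^-,Q^-)$ into $(P,Q)$ according to
$$
D=zP^--Q^-,\quad S=z'(Q^-+xD),\quad Q=S-xD,\quad P=Q+D.
$$
This gives the degrees and the coefficient $c(\theta)$. Unitarity gives (4).

For the converse, (4) shows that the leading coefficients have equal moduli, so rescale $P$ to make them equal. If $p\ge1$, define $D=P-Q$ and $S=Q+xD$. Then $|S|^2+x(1-x)|D|^2=1$. The coefficient of $x^p$ in $S$ and that of $x^{p-1}$ in $D$ therefore have equal moduli. They differ because $\deg Q=p$, so neither vanishes. Their ratio is the only $z'$ for which $Q^-=S/z'-xD$ has degree below $p$.

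The pair $(Q^-+D,Q^-)$ satisfies (4). Its coefficients of $x^{p-1}$ again have equal moduli and differ, and their ratio determines $z$. Repeating the procedure determines all the angles through ratios with nonzero denominators. ∎

**Proof of Theorem 3.** Let $\hat\theta$ be second-order critical. Write $F=F_{\hat\theta}$ and $w=\nabla f(\mathbf F_{\hat\theta})$, and define
$$
\ell(G)=\sum_jw_jG(x_j).
$$
We must show that $\ell(F_\theta-F)\ge0$ for all $\theta\in\mathbb R^{2p}$.

Since $R^2=I$, a null angle $\theta_k$ can be *deleted* without changing the output.

- If $1<k<2p$, replace $(\theta_{k-1},\theta_k,\theta_{k+1})$ by the single angle $\theta_{k-1}+\theta_{k+1}$. The pair $(P,Q)$ is unchanged.
- If $k=1$ or $k=2p$, remove $\theta_k$ and its only neighbor $t$. This divides $P$ by $e^{it}$ and changes $Q$ by a unimodular constant.

Deletion maps the hyperplane on which $\theta_k$ is fixed affinely onto $\mathbb R^{2p-2}$, and it preserves $E$. It therefore preserves second-order criticality. After finitely many deletions we reach a second-order critical point $\theta'$ of some depth $0\le r\le p$ with no null angle. From now on $(P,Q)$ denotes its pair. Both polynomials have degree exactly $r$, and $F=x|P|^2$.

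We first construct a certificate of optimality at depth $r$. The use of $\gcd(P,\bar P)$ and of directions that preserve $|P|^2$ to first order adapts the analysis of univariate sums of squares by Legat et al. (2023).

**Claim 1.** *There are weights $a_\rho\ge0$ on the real roots $\rho$ of $P$, and $b_\sigma\ge0$ on the real roots $\sigma$ of $Q$, such that the functional*
$$
\nu(T)=\ell\big(x(1-x)T\big)-\sum_\rho a_\rho(1-\rho)T(\rho)+\sum_\sigma b_\sigma\,\sigma\, T(\sigma) \tag{5}
$$
*vanishes on $\mathcal P_{2r-1}$.*

*Proof.* We may assume $r\ge1$. Write $P=gP_0$ and $Q=hQ_0$, where $g=\gcd(P,\bar P)$ and $h=\gcd(Q,\bar Q)$ are monic and real. Then $P_0$ and $\bar P_0$ are coprime.

On complex polynomials $U$ of degree at most $r$, the map $U\mapsto\operatorname{Re}(\bar PU)$ has kernel $\{isP_0:s\in\mathcal P_{\deg g}\}$. By counting dimensions, its image consists of all multiples of $g$ in $\mathcal P_{2r}$. The analogous statement holds for $Q$ and $h$.

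By (4), $xg$ and $(1-x)h$ are coprime. Their degrees sum to at most $2r+2$, so Bézout's identity shows that
$$
(U,V)\mapsto x\operatorname{Re}(\bar PU)+(1-x)\operatorname{Re}(\bar QV) \tag{6}
$$
maps onto $\mathcal P_{2r+1}$. The solutions of (4) near $(P,Q)$ thus form a manifold whose tangent space is the kernel of (6). By Lemma 2, smooth curves on this manifold through $(P,Q)$ lift to smooth curves of angles through $\theta'$. The first- and second-order Lagrange conditions consequently hold at $(P,Q)$.

The first-order condition provides a functional $\Lambda$ on $\mathcal P_{2r+1}$ such that
$$
\lambda_P(A)=\ell(xA)+\Lambda(xA),\qquad \lambda_Q(A)=\Lambda((1-x)A)
$$
vanish on the multiples in $\mathcal P_{2r}$ of $g$ and of $h$, respectively. By construction,
$$
\ell\big(x(1-x)T\big)=\lambda_P((1-x)T)-\lambda_Q(xT)\qquad(T\in\mathcal P_{2r-1}). \tag{7}
$$
The second-order condition states that
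$$
\lambda_P(|U|^2)+\lambda_Q(|V|^2)+q\big(\operatorname{Re}(\bar PU)\big)\ge0 \tag{8}
$$
on the tangent space, where the quadratic form $q$ comes from the Hessian of $f$. In particular, the tangent vectors $(isP_0,0)$ give
$$
\lambda_P(s^2|P_0|^2)\ge0\qquad(s\in\mathcal P_{\deg g}). \tag{9}
$$

The value $\lambda_P(A)$ depends only on $A$ modulo $g$. It is therefore a linear combination of Taylor coefficients of $A$ at the roots of $g$, of orders below their multiplicities, with conjugate weights at conjugate roots. Let $\rho$ be a root that contributes, and let $m$ be the highest order that appears at $\rho$. We may prescribe $s$ freely modulo $g$, and we take it to vanish to full multiplicity at every root other than $\rho$ and $\bar\rho$. There are three cases.

*Case 1: $\rho$ is real.* Then $P_0(\rho)\neq0$. If $m\ge1$, taking a power-series square root lets us arrange
$$
s^2|P_0|^2=1+\tau(x-\rho)^m+O\big((x-\rho)^{m+1}\big)
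$$
for any real $\tau$. A suitable $\tau$ violates (9). Thus $m=0$, and (9) shows that the weight at $\rho$ is nonnegative.

*Case 2: $\rho$ is not real and $P_0(\rho)\bar P_0(\rho)\ne0$.* Now $s^2|P_0|^2$ can have any Taylor polynomial of order $m$ at $\rho$ with nonzero constant term. Choose one whose contribution at $\rho$ is nonzero, and multiply it by a complex scalar to make that contribution negative. The contribution at $\bar\rho$ is its conjugate, so (9) fails.

*Case 3: $\rho$ is not real and $P_0(\rho)\bar P_0(\rho)=0$.* After conjugating $\rho$ if necessary, $P_0(\rho)=0$. Take $s=\tau(x-\rho)^m+\cdots$ near $\rho$, with $\tau\in\mathbb C$ arbitrary. Then $s^2|P_0|^2$ vanishes to order greater than $m$, so the form (8) is zero at $(isP_0,0)$. As this form is positive semidefinite,
$$
\lambda_P\big(\operatorname{Re}(-is\bar P_0U)\big)=0\quad\text{for every tangent vector }(U,V). \tag{10}
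$$
In this case $\deg g<r$, so there is a tangent vector with
$$
\operatorname{Re}(\bar PU)=(1-x)gh,\qquad \operatorname{Re}(\bar QV)=-xgh. \tag{11}
$$
Divide the first equation by $g$ and evaluate at $\rho$ to get $\bar P_0(\rho)U(\rho)=2(1-\rho)h(\rho)\neq0$. The polynomial in (10) therefore begins with $-i\tau(1-\rho)h(\rho)(x-\rho)^m$ at $\rho$. A suitable $\tau$ contradicts (10).

Only Case 1 can occur, so $\lambda_P(A)=\sum_\rho a_\rho A(\rho)$ with $a_\rho\ge0$. The same argument with the vectors $(0,isQ_0)$ gives $\lambda_Q(A)=\sum_\sigma b_\sigma A(\sigma)$ with $b_\sigma\ge0$. Substituting into (7) proves the claim. ∎

Formula (5) defines $\nu$ on polynomials of every degree. Let $(P_\theta,Q_\theta)$ be the pair of a network of any depth $p'\ge r$. Subtracting the two instances of (4) produces $T\in\mathcal P_{2p'-1}$ with
$$
|P_\theta|^2-|P|^2=(1-x)T,\qquad |Q_\theta|^2-|Q|^2=-xT.
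$$
Then (5) reads
$$
\ell(F_\theta-F)=\nu(T)+\sum_\rho a_\rho|P_\theta(\rho)|^2+\sum_\sigma b_\sigma|Q_\theta(\sigma)|^2. \tag{12}
$$
If $r=p$, then $\nu(T)=0$ for every $\theta\in\mathbb R^{2p}$, and (3) follows.

Suppose instead that $r<p$. Since $\sigma|P(\sigma)|^2=1$ at each real root of $Q$,
$$
\kappa:=\nu(|P|^2)=\sum_jw_j(1-x_j)F(x_j)+\sum_\sigma b_\sigma. \tag{13}
$$
We determine $\kappa$ by moving the angles while the output stays fixed and examining the gradient along the way. Laurent & von Brecht (2018) use this technique for rank-deficient linear networks. Sack et al. (2023) study the related saddle points obtained by inserting two zero angles into a QAOA minimizer.

**Claim 2.** *If $r<p$, then $\kappa=0$.*

*Proof.* Let $\theta$ have depth $r+1$, with a null angle $\theta_k$ whose deletion gives $\theta'$. Differentiate (12) with respect to $\theta_k$, denoting this derivative by a dot. The two sums have derivative zero, because $P_\theta(\rho)=Q_\theta(\sigma)=0$.

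At this point $P_\theta$ is a unimodular multiple of $P$. Let $\tilde c$ be its coefficient of $x^r$. From $(1-x)\dot T=2\operatorname{Re}(\bar P_\theta\dot P_\theta)$ we see that $\dot T\in\mathcal P_{2r}$, and that its coefficient of $x^{2r}$ is $-2|\tilde c|^2\operatorname{Re}(\dot c/\tilde c)$, where $c=c(\theta)$. The corresponding coefficient of $|P|^2$ is $|\tilde c|^2$. Claim 1 now gives
$$
\partial_kE(\theta)=\nu(\dot T)=-2\kappa\operatorname{Re}(\dot c/\tilde c).
$$
If $\theta_k$ has two neighbors $t,t'$, the product formula of Lemma 2 yields
$$
\frac{\dot c}{\tilde c}=\frac{i(e^{it}-1)(e^{it'}-1)}{e^{i(t+t')}-1}.
$$
If it has one neighbor $t$, then $\dot c/\tilde c=i(1-e^{-it})$. Hence $\partial_kE=\kappa\varphi$, where
$$
\varphi=\frac{4\sin(t/2)\sin(t'/2)}{\sin((t+t')/2)}\qquad\text{or}\qquad\varphi=2\sin t, \tag{14}
$$
respectively.

Let $u$ be the direction that moves $(t,t')$ to $(t-s,t'+s)$ in the first case and $t$ to $t+s$ in the second. Deletion gives the same $\theta'$ along the whole line $\theta+su$. Thus $E$ is constant on this line, and $\partial_kE=\kappa\varphi$ holds all along it. As a function of $s$, $\varphi$ has only simple zeros. For two neighbors this is because $t+t'$ is an angle of $\theta'$, so the two sines in the numerator cannot vanish together.

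Now take $\theta$ to be the second-order critical point just before the last deletion. Its Hessian is positive semidefinite and $u^T\nabla^2E\,u=0$, so $\nabla^2E\,u=0$. Both $\kappa\varphi$ and its derivative in $s$ therefore vanish at $s=0$, which forces $\kappa=0$. ∎

In case (i), every term of (13) is nonnegative, so every term vanishes. Whenever $w_j>0$, either $F(x_j)=0$ or $x_j=1$. All networks satisfy $F_\theta(x_j)\ge0$ and $F_\theta(1)=1$, and (3) follows.

In case (ii), Claims 1 and 2 show that $\nu$ vanishes on $\mathcal P_{2r}$. If $\nu$ is identically zero, (12) proves (3). It remains to exclude the alternative.

**Claim 3.** *The vectors $v$ for which some second-order critical point yields a nonzero $\nu$ vanishing on $\mathcal P_{2r}$ lie in a set of measure zero.*

*Proof.* Fix $r$ and the number $d\le2r$ of distinct real roots of $PQ$. These are the real roots of $F/x$ and of $(1-F)/(1-x)$, so they depend only on $F$. The pairs $(F,w)$ that admit such a $\nu$ form a semialgebraic set $\mathcal Z_{r,d}$. We bound its dimension using the standard stratification and fiber-dimension properties of semialgebraic sets (Bochnak et al., 1998).

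Partition the possible $F$ into finitely many smooth manifolds on which the roots $\rho$ and $\sigma$ vary smoothly. A tangent vector has the form $x(1-x)T$ with $T\in\mathcal P_{2r-1}$. The roots are multiple roots of $|P|^2$ or $|Q|^2$, so differentiating their defining equations gives $(1-\rho)T(\rho)=0$ and $\sigma T(\sigma)=0$. By (4), $\rho\ne1$ and $\sigma\ne0$. Thus $T$ vanishes at $d$ distinct points, and the possible $F$ have dimension at most $2r-d$.

Next fix $F$, and suppose that $d_1$ of its $d$ roots are inputs. Then $\nu$ is a signed measure on $N+d-d_1$ prescribed points. If a nonzero such measure annihilates $\mathcal P_{2r}$, the space of those that do has dimension $N+d-d_1-(2r+1)$, by the Vandermonde determinant. Since $x_j(1-x_j)\neq0$, the vector $w$ is a linear function of $\nu$ and the $d_1$ weights located at inputs. The possible $w$ therefore have dimension at most $N+d-2r-1$.

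It follows that $\dim\mathcal Z_{r,d}\le N-1$. Every exceptional $v$ lies in the image of some $\mathcal Z_{r,d}$ under the $C^1$ map
$$
(F,w)\mapsto w-\nabla f_0(F(x_1),\dots,F(x_N)).
$$
These countably many images have measure zero. ∎

This completes the proof of Theorem 3. ∎

**Proof of Theorem 1 on $\Sigma$.** By Lemma 1 we may take $E(\theta)=\ell(F_\theta)$ with all $w_j=1$. The subspace $\Sigma$ is the fixed set of the orthogonal involution $\theta^\dagger=-(\theta_{2p},\dots,\theta_1)$.

We have $M_{\theta^\dagger}=M_\theta^\dagger$, and $\det M_\theta$ does not depend on $x$. The involution therefore conjugates $P_\theta$ and multiplies $Q_\theta$ by a unimodular constant. In particular it preserves $E$, so the gradient at a point of $\Sigma$ is tangent to $\Sigma$. On $\Sigma$, the polynomial $P_\theta$ is real and $P_\theta(1)=e^{i\sum_k\theta_k}=1$. Conversely, by uniqueness in Lemma 2, a pair of full degree with real first member has $\theta^\dagger=\theta$ modulo $2\pi$.

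Start from a second-order critical point of $E|_\Sigma$. Its null angles occur in mirror pairs. Remove a central pair outright, which lowers the depth by one. For any other pair, delete both members, which lowers it by two. These operations preserve the output and second-order criticality within the symmetric subspace. They end at a point $\theta'$ of depth $r$ without null angles, whose pair we again denote by $(P,Q)$.

We first show that $\theta'$ minimizes $E$ over $\mathbb R^{2r}$. It is a critical point of $E$, so the functionals $\lambda_P,\lambda_Q$ exist and satisfy (7). Here $g$ is a constant multiple of $P$, and (6) remains onto when $U$ is restricted to be real. Thus (8) holds for all tangent vectors with real $U$. The analysis of $\lambda_Q$ in Claim 1 needs only such vectors, since $U$ can be chosen real in (11). Hence $\lambda_Q(A)=\sum_\sigma b_\sigma A(\sigma)$ with $b_\sigma\ge0$.

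Given any $\theta\in\mathbb R^{2r}$, factor $P_\theta=P_\theta(1)\prod_k(1-(1-x)z_k)$ and define
$$
\tilde P=\prod_k\big(1-(1-x)\max\{\operatorname{Re}z_k,0\}\big).
$$
On $[0,1]$ we have $x\tilde P^2\le F_\theta\le1$ and $xP^2\le1$. On $[1,\infty)$ we have $\sqrt x\,\tilde P\ge1$, and also $\sqrt x\,P\ge1$ by (4) and $P(1)=1$. The polynomial $W=(1-xP\tilde P)/(1-x)$ is therefore nonnegative on $[0,\infty)$. This interval contains every $\sigma$, since $\sigma P(\sigma)^2=1$.

Apply (7) to $T=P(\tilde P-P)/(1-x)$. The term with $\lambda_P$ vanishes, and $-xT=W-|Q|^2$. Consequently
$$
\ell(F_\theta-F)\ge\ell\big(x(\tilde P^2-P^2)\big)\ge2\ell\big(xP(\tilde P-P)\big)=2\sum_\sigma b_\sigma W(\sigma)\ge0.
$$

If $r=p$ we are done. Otherwise Claim 1 applies to the minimizer $\theta'$, and (13) gives $\kappa\ge0$. As in case (i), it suffices to prove $\kappa=0$. Let $\theta$ be the point just before the last pair $\theta_k,\theta_{k'}$ was removed.

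If this pair is not central, move the neighbors of $\theta_k$ as in Claim 2 and mirror the movement at $\theta_{k'}$. This defines a line in $\Sigma$ on which $E$ is constant. By symmetry, the derivative of $E$ in the direction $e_k-e_{k'}$ is $2\partial_kE$ along this line. Deleting $\theta_{k'}$ first and applying (14) shows that it equals $2\kappa\varphi$. The last paragraph of Claim 2, applied to $E|_\Sigma$, gives $\kappa=0$.

If the pair is central, so that $k'=k+1$, put $u=e_{k+1}-e_{k-1}$ and $u'=e_k-e_{k+2}$, omitting any basis vector whose index is out of range. The function $E$ is constant along each of these directions. Along $u$, the derivative $\partial_{k+2}E$, if present, vanishes because $\theta'$ is critical. Formula (14) then gives $u^T\nabla^2E\,u'=2\kappa$. Since $u-u'\in\Sigma$,
$$
0\le(u-u')^T\nabla^2E\,(u-u')=-4\kappa,
$$
and again $\kappa=0$. ∎

## 3. Concluding Remarks

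We close with four observations on the scope of these results.

First, the condition on the Hessian is needed. At depth one, $\mathcal L=\frac n2\sin4\beta\sin4\gamma$ (Wang et al., 2018), and the origin is a sub-optimal critical point.

Second, Theorem 3 is false for general convex losses without monotonicity or genericity. Fix any six distinct inputs, and choose $w$ so that $\ell(G)=G_3-3G_5$ for every polynomial $G=\sum_{k\le5}G_kx^k$. At depth two, write $P_\theta=A_0+A_1x+A_2x^2$ and $z_k=e^{i\theta_k}$. Then
$$
\ell(F_\theta)=|A_1|^2+2\operatorname{Re}(\bar A_0A_2)-3|A_2|^2.
$$
With $\delta=|\theta_1|+|\theta_3|$, Lemma 2 and the deletion rules give
$$
\begin{aligned}
A_0&=z_2z_4+O(\delta),\\
A_1&=i\theta_1(z_2z_4-1)+i\theta_3z_2(z_4-1)+O(\delta^2),\\
A_2&=-\theta_1\theta_3(z_2-1)(z_4-1)+O(\delta^3),
\end{aligned}
$$
uniformly in $\theta_2,\theta_4$. Up to an error $O(\delta^3)$, therefore, $\ell(F_\theta)$ is a quadratic form in $(\theta_1,\theta_3)$ whose coefficients depend continuously on $(\theta_2,\theta_4)$. At $(\theta_2,\theta_4)=(\pi/2,\pi)$ this form is $2\theta_1^2+4\theta_3^2$. Hence $\hat\theta=(0,\pi/2,0,\pi)$ is a local minimizer of $\ell(F_\theta)$, with value zero and output $F_{\hat\theta}(x)=x$.

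At $\theta=(\pi,\pi,\pi,\pi)$, however, $P_\theta=5-20x+16x^2$ and $\ell(F_\theta)=560-768=-208$. For the labels $y_j=x_j-w_j$, the squared loss is
$$
\sum_j(F_\theta(x_j)-x_j)^2+2\ell(F_\theta)+\|w\|^2.
$$
The first sum vanishes at $\hat\theta$ and never exceeds $6$. Thus $\hat\theta$ is a sub-optimal local minimizer of the squared loss too, which proves the last assertion of Theorem 2.

Third, the result extends from cycles to all 2-regular graphs but not to 3-regular ones. The loss of a disjoint union of cycles is a sum of losses of the form in Lemma 1, so our proofs apply unchanged. For a triangle-free 3-regular graph, the depth-one loss is a positive multiple of $\sin4\beta\,\sin2\gamma\,\cos^22\gamma$ (Wang et al., 2018). This function has a sub-optimal local minimum at $(\gamma,\beta)=(\pi/4,\pi/8)$.

Finally, our convergence statements are qualitative. We do not bound the negative curvature at saddle points away from zero in terms of $n$ and $p$. Whether gradient descent from a uniformly random initialization reaches a given accuracy in polynomially many steps remains open.

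## References

Absil, P.-A., Mahony, R., and Andrews, B. Convergence of the iterates of descent methods for analytic cost functions. *SIAM Journal on Optimization*, 16, 2005.

Anschuetz, E. R. and Kiani, B. T. Quantum variational algorithms are swamped with traps. *Nature Communications*, 13:7760, 2022.

Bochnak, J., Coste, M., and Roy, M.-F. *Real Algebraic Geometry*. Springer, 1998.

Farhi, E., Goldstone, J., and Gutmann, S. A quantum approximate optimization algorithm. arXiv:1411.4028, 2014.

Gilyén, A., Su, Y., Low, G. H., and Wiebe, N. Quantum singular value transformation and beyond. In *STOC*, 2019.

Kol, U., Ben-Shahar, M., Sulimany, K., and Englund, D. A machine-verified proof of a quantum-optimization conjecture. arXiv:2606.29687, 2026.

Larocca, M., Ju, N., García-Martín, D., Coles, P. J., and Cerezo, M. Theory of overparametrization in quantum neural networks. *Nature Computational Science*, 3:542, 2023.

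Laurent, T. and von Brecht, J. H. Deep linear networks with arbitrary loss: All local minima are global. In *ICML*, 2018.

Lee, J. D., Panageas, I., Piliouras, G., Simchowitz, M., Jordan, M. I., and Recht, B. First-order methods almost always avoid strict saddle points. *Mathematical Programming*, 176, 2019.

Legat, B., Yuan, C., and Parrilo, P. A. Low-rank univariate sum of squares has no spurious local minima. *SIAM Journal on Optimization*, 33, 2023.

Low, G. H., Yoder, T. J., and Chuang, I. L. Methodology of resonant equiangular composite quantum gates. *Physical Review X*, 6:041067, 2016.

Marwaha, K. The QAOA on the ring of disagrees. arXiv:2606.29562, 2026.

Pérez-Salinas, A., Cervera-Lierta, A., Gil-Fuster, E., and Latorre, J. I. Data re-uploading for a universal quantum classifier. *Quantum*, 4:226, 2020.

Sack, S. H., Medina, R. A., Kueng, R., and Serbyn, M. Recursive greedy initialization of the quantum approximate optimization algorithm with guaranteed improvement. *Physical Review A*, 107:062404, 2023.

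Wang, J., Dong, Y., and Lin, L. On the energy landscape of symmetric quantum signal processing. *Quantum*, 6:850, 2022.

Wang, Z., Hadfield, S., Jiang, Z., and Rieffel, E. G. Quantum approximate optimization algorithm for MaxCut: A fermionic view. *Physical Review A*, 97:022304, 2018.

Wiedmann, M., Burgarth, D., Dirr, G., Schulte-Herbrüggen, T., Malvetti, E., and Arenz, C. On the convergence of the variational quantum eigensolver and quantum optimal control. arXiv:2509.05295, 2025.

You, X., Chakrabarti, S., and Wu, X. A convergence theory for over-parameterized variational quantum eigensolvers. arXiv:2205.12481, 2022.

You, X. and Wu, X. Exponentially many local minima in quantum neural networks. In *ICML*, 2021.
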